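\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb, amsmath}

\newcommand\id{\operatorname{id}}
\newcommand\tr{\operatorname{tr}}
\newcommand\dev{\operatorname{dev}}
\newcommand\abs{\operatorname{abs}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Ex{{\mathbb E}}
\newcommand\K{\mathcal{K}}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\T{\mathcal T}
\newcommand\Hd{\mathcal H}
\newcommand\lt{\mathfrak t}
\newcommand\eps{\varepsilon}
\newcommand{\nint}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newenvironment{proof}{\par\smallskip\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

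\title{Sharp Step Numbers in Relaxed ISS Small-Gain Theorems\\ for Lightly Damped Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed small-gain theorems of Geiselhart and Wirth establish input-to-state stability (ISS) by comparing the subsystems of a discrete-time network after $M$ steps. We study the least possible $M$, over all Lyapunov-type functions and all nonlinear gains, for networks that are $\eps$-perturbations of a lossless linear network. Under a generic coupling assumption, a fixed multiple of $M$ has to be a common denominator, to accuracy $O(\eps)$, of the $d$ frequencies that the subsystems share. If the perturbation is Lipschitz and its average satisfies a continuous-time small-gain condition after a shift of the frequencies, then the least $M$ is $\eps^{-d/(d+1)+o(1)}$ for almost all frequencies. For linear perturbations whose average is stable but violates this condition strictly, it is of order $1/\eps$. Finally, for a uniformly damped random rotation with $N=2d\geq6$ scalar subsystems, the least $M$ is such that $e^{\eps M}-1$ is of order $\sqrt N\,\eps^{1/(d+1)}$ with high probability, uniformly in $N$ and $\eps\in(0,1]$.
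\end{abstract}

\begingroup
\small \textbf{Keywords:}
input-to-state stability, small-gain conditions, finite-step Lyapunov functions, averaging, Diophantine approximation, large-scale interconnections
\endgroup

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Small-gain theorems derive input-to-state stability (ISS) of a network from estimates for its components, see \cite{JTP94,DRW10} and the survey \cite{JL26}. In their classical form they need each component to be stable on its own. In discrete time this restriction disappears if the components are compared after $M$ steps of the coupled dynamics. Decrease over a finite horizon was used by Aeyels and Peuteman \cite{AP98}, and it was brought to networks without inputs in \cite{GL15,GLW15}. Geiselhart and Wirth \cite{GW} obtained the ISS version, and proved that every exponentially ISS network passes their test for some $M$. Later work treats closed sets \cite{NGGRW}, infinite networks \cite{NMW} and fixed-time stability \cite{RP26}.

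The cost of the method lies in the number $M$. The estimate for one subsystem involves the $M$-fold iterate of the dynamics, and hence all subsystems up to distance $M$. In \cite[Section~3]{GW} the characterization of $M$ is singled out as the new question raised by the method, and \cite[Remark~6.2]{GW} suggests that the small-gain route may need far fewer steps than the search for a decreasing norm. The available converse theorems, such as \cite[Theorem~5.9]{GW} and \cite[Theorem~11]{NGGRW}, fix the Lyapunov-type functions and wait until decay has overcome the overshoot, see also \cite{GGLW14}. For a network with decay rate $\eps$ this gives $M$ of order $1/\eps$. To our knowledge it has not been determined how much is gained by an optimal choice of the functions, the gains and the instant of comparison.

We answer this question for lightly damped networks, that is, for $\eps$-perturbations of a linear network whose modes are all undamped. Let $M_*$ denote the least number of steps, and let $\theta\in\R^d/\Z^d$ collect the frequencies of the undamped network, modulo those that are internal to the subsystems. The first two results below use a coupling assumption, which holds for scalar subsystems, for orthogonal undamped dynamics, and generically.
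\begin{enumerate}
\item For any perturbation, even a discontinuous one, $M_*$ is at least a constant times the smallest denominator of a rational point within distance $O(\eps)$ of $\theta$ (Theorem~\ref{theo:lower}).
\item Suppose that the perturbation is Lipschitz and that the averaged network, after a shift of its frequencies, satisfies a continuous-time small-gain condition. Then $M_*=\eps^{-d/(d+1)+o(1)}$ for almost all frequencies (Theorem~\ref{theo:upper}). For linear perturbations with stable average this condition is sharp: if it fails strictly, then $M_*$ is of order $1/\eps$ (Corollary~\ref{cor:dichotomy}).
\item For a uniformly damped random rotation with $N=2d\geq 6$ scalar subsystems,
\[
M_*=\frac1\eps\,\log\Big(1+\Xi\,\sqrt N\,\eps^{1/(d+1)}\Big),
\]
where $\Xi$ lies between two positive constants with high probability, uniformly in $N$ and $\eps\in(0,1]$ (Theorem~\ref{theo:random}).
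\end{enumerate}
Thus stability can be certified at a time when the solutions have lost only a vanishing fraction of their amplitude, and the first such time is governed by the arithmetic of the frequencies. In the third result the Euclidean norm decreases at every step, so for these networks the comparison suggested in \cite{GW} is reversed.

The main difficulty is that a lower bound has to exclude all Lyapunov-type functions, whose sublevel sets may be nonconvex and may degenerate as $\eps\to0$. We use only that these sets form invariant products. This is the box condition from the theory of asynchronous iterations \cite{Ber83}, and for linear maps with scalar components it leads to the criterion of Chazan and Miranker \cite{CM69}. From invariant products we derive that certain traces are nonnegative. The resulting triangle inequality is incompatible with oscillations between subsystems; this step is the argument behind the Leggett--Garg inequality \cite{LG85}. The norm in Lemma~\ref{lem:norm} is modelled on the invariant bodies of Protasov \cite{Pro97}. Smallest denominators have been studied in their own right in \cite{CH23,Mar24}.

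We proceed as follows. Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:prob} defines the step number and the class of networks. Lower bounds are derived in Section~\ref{sec:lower}. Section~\ref{sec:main} contains the sharp results, first for a fixed network and then uniformly in the network size. An example in which both regimes occur is given in Section~\ref{sec:example}. The arithmetic and probabilistic estimates are proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prel}

\subsection{Notation and conventions}

We write $\N=\{0,1,2,\ldots\}$ and use the comparison classes $\K$ and $\Ki$ as in \cite{GW}. The state space is $\R^n=\R^{n_1}\times\dots\times\R^{n_N}$, and $E_i$ is the $n\times n$ projection onto the $i$th factor. A matrix is \emph{block diagonal} if it commutes with all $E_i$. The subsystems are \emph{scalar} if $n_i=1$ for all $i$. By $|\cdot|$ we denote a fixed norm and its operator norm, by $|\cdot|_p$ the $p$-norm, and by $\|u\|_\infty$ the supremum norm of a sequence. The spectral radius of $B$ is $\rho(B)$, and $\abs(B)$ is the matrix of the absolute values of its entries. We write $a\asymp b$ if $a/b$ stays between two positive constants as $\eps\to0$.

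A \emph{block norm} is a norm with $\|x\|=\max_i\|E_ix\|$. The associated logarithmic norm $\mu(Z)$ is the least $a\in\R$ such that $\|e^{tZ}\|\leq e^{at}$ for all $t\geq0$. It satisfies $\mu(Z+Z')\leq\mu(Z)+\|Z'\|$. Let $\mu_*(Z)$ be the infimum of $\mu(Z)$ over all block norms. The inequality $\mu_*(Z)<0$ is a continuous-time small-gain condition for $\dot x=Zx$. For scalar subsystems, $\mu_*(Z)$ is the largest real eigenvalue of the matrix obtained from $Z$ by replacing its off-diagonal entries by their absolute values.

\subsection{Small-gain conditions}\label{subsec:sgc}

Gains $\gamma_{ij}\in\Ki\cup\{0\}$ define the map $\Gamma_\oplus:\R^N_+\to\R^N_+$ with $[\Gamma_\oplus(s)]_i=\max_j\gamma_{ij}(s_j)$. They satisfy the \emph{small-gain condition} if
\begin{equation}\label{eq:sgc}
\gamma_{i_0i_1}\circ\gamma_{i_1i_2}\circ\dots\circ\gamma_{i_ki_0}<\id\qquad\text{for every cycle of indices.}
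\end{equation}
This is equivalent to $\Gamma_\oplus\not\geq\id$, see \cite[Section~2.3]{GW}. For $r>0$ put $s(r):=\max_{0\leq k<N}\Gamma_\oplus^k(r,\ldots,r)$. Every path of length $N$ contains a cycle, so \eqref{eq:sgc} gives
\begin{equation}\label{eq:decay}
\Gamma_\oplus(s(r))\leq s(r),\qquad s_i(r)\geq r,\qquad \lim_{r\to0}s(r)=0 .
\end{equation}

\subsection{Smallest denominators}

For $\theta\in\R^d/\Z^d$ let $\nint\theta$ be the distance from $\theta$ to $0$ in the maximum norm. For $\eps>0$ define
\[
q(\theta,\eps):=\min\{q\geq1:\ \nint{q\theta}\leq\eps q\},
\]
the smallest common denominator of a rational point within distance $\eps$ of $\theta$. For $d\geq1$, we call $\theta$ \emph{typical} if $\inf_{q\geq1}q^{1/d+\delta}\nint{q\theta}>0$ for every $\delta>0$, and \emph{badly approximable} if this also holds for $\delta=0$. Almost every $\theta$ is typical by the Borel--Cantelli lemma. The following consequence of classical transference is proved in Appendix~\ref{app:denominators}.

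\begin{lemma}\label{lem:denominators}
Let the multiples of $\theta$ be dense in $\R^d/\Z^d$, let $\beta\in\R^d$ and $\kappa>0$, and put $q_\eps:=q(\theta-\eps\beta,\kappa\eps)$. Then $\eps q_\eps\to0$ as $\eps\to0$. If $\theta$ is typical, then $q_\eps=\eps^{-d/(d+1)+o(1)}$. If $\theta$ is badly approximable, then $q_\eps\asymp\eps^{-d/(d+1)}$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}\label{sec:prob}

Consider a network
\begin{equation}\label{eq:sys}
x(k+1)=G(x(k),u(k)),\qquad k\in\N,
\end{equation}
with $x=(x_1,\ldots,x_N)\in\R^n$, $u(k)\in\R^m$ and $G(0,0)=0$. Its solutions are denoted by $x(k,\xi,u)$. A function $\mathcal V$ is \emph{proper and positive definite} if $\alpha_1(|\xi|)\leq\mathcal V(\xi)\leq\alpha_2(|\xi|)$ for some $\alpha_1,\alpha_2\in\Ki$. Continuity is not required.

\begin{definition}\label{def:admissible}
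An integer $M\geq1$ is \emph{admissible} for \eqref{eq:sys} if there are proper and positive definite functions $\mathcal V_i:\R^{n_i}\to\R_+$, gains $\gamma_{ij}$ satisfying \eqref{eq:sgc}, and $\gamma_{iu}\in\K\cup\{0\}$ such that
\[
\mathcal V_i(x_i(M,\xi,u))\leq\max_j\gamma_{ij}(\mathcal V_j(\xi_j))+\gamma_{iu}(\|u\|_\infty)
\]
for all $i$, all $\xi$ and all bounded $u$. The \emph{step number} $M_*$ is the least admissible integer, or $\infty$ if there is none.
\end{definition}

The hypotheses of each small-gain theorem in \cite[Section~5]{GW} imply that $M$ is admissible, so our lower bounds apply to all of these theorems. Our upper bounds come from estimates
\begin{equation}\label{eq:linearcert}
\|x(M,\xi,u)\|\leq\lambda\|\xi\|+c\|u\|_\infty,\qquad \lambda\in(0,1),
\end{equation}
in a block norm, for globally Lipschitz $G$. In that case $M$ is admissible with norms as the functions $\mathcal V_i$ and with $\gamma_{ij}=\lambda\id$, and \cite[Corollary~5.8]{GW} yields exponential ISS.

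To describe the undamped network we fix a \emph{torus} $\T$, that is, a compact, connected, commutative group of invertible real $n\times n$ matrices. Its Lie algebra is denoted by $\lt$, and $|\cdot|$ is chosen to be $\T$-invariant. The undamped network is $x(k+1)=Ux(k)$ with $U\in\T$. In the basic example, $\T$ consists of all matrices that rotate given mode planes by arbitrary angles. Thus $\T$ records the mode shapes, and $U$ selects the frequencies. The modes need not be orthogonal.

Let $\Hd$ be the subgroup of block diagonal elements of $\T$. The quotient $\T/\Hd$ is a compact connected abelian Lie group of some dimension $d$. We fix a continuous surjective homomorphism
\[
\Theta:\T\to\R^d/\Z^d\qquad\text{with kernel }\Hd,
\]
denote its derivative by $\Theta':\lt\to\R^d$, and call $\theta:=\Theta(U)$ the vector of \emph{shared frequencies}. The exchange between subsystem $i$ and the rest of the network under $h\in\T$ is measured by
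\[
\chi_i(h):=\tr\big(h^{-1}(I-E_i)\,h\,E_i\big).
\]

\begin{assumption}\label{ass:coupling}
If $Y\in\lt$ is not block diagonal, then $\chi_i(e^{sY})\neq0$ for some $i$ and some $s\in\R$.
\end{assumption}

\begin{lemma}\label{lem:coupling}
Assumption~\ref{ass:coupling} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The elements of $\T$ are orthogonal.
\item[(ii)] The subsystems are scalar.
\item[(iii)] $N\geq2$ and $\T=S\T_0S^{-1}$, where $\T_0$ is any torus of orthogonal matrices and the invertible matrix $S$ lies outside a proper algebraic set depending on $\T_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\chi_i(h)$ is the squared Frobenius norm of $(I-E_i)hE_i$.

(ii) We have $\chi_i(e^{sY})=1-p_i(s)p_i(-s)$, where $p_i(s):=[e^{sY}]_{ii}$ is a real trigonometric polynomial. If its largest frequency $\omega$ is positive, then the frequency $2\omega$ occurs in $p_i(s)p_i(-s)$. So if all $\chi_i(e^{sY})$ vanish, then all $p_i$ equal $1$. Hence $\tr e^{sY}=n$ for all $s$, and $Y=0$.

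(iii) Let $Y\neq0$ belong to the Lie algebra of $\T_0$, and let $P$ be its complex spectral projection for the eigenvalue $\mathrm i\omega$ with $\omega$ maximal. Only finitely many projections $P$ occur. With $E:=S^{-1}E_1S$, the coefficient of $e^{2\mathrm i\omega s}$ in $\chi_1(Se^{sY}S^{-1})$ is $-\tr(\bar PEPE)$. This is a rational function of $S$, and it suffices to show that it is not identically zero. A nonzero vector $z$ in the range of $P$ has nonzero, orthogonal real and imaginary parts. Choose an orthogonal $S$ such that $E$ fixes the former and annihilates the latter. Then $z^\top Ez\neq0$, so $\bar PEP\neq0$, and $\tr(\bar PEPE)$ is the squared Frobenius norm of this matrix.
\end{proof}

Our aim is to find the size of $M_*$ when $G(\cdot,0)$ is close to $U$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on the Step Number}\label{sec:lower}

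We first remove the functions $\mathcal V_i$ from the problem. Call a map $H:\R^n\to\R^n$ \emph{box-stable} if the origin has arbitrarily small neighborhoods of the form $K=K_1\times\dots\times K_N$ with $H(K)\subset K$. If $M$ is admissible, then $H=x(M,\cdot,0)$ is box-stable: by \eqref{eq:decay} we may take $K_i=\{\mathcal V_i\leq s_i(r)\}$.

For a map $H$ with $H(0)=0$ and a matrix $B$ put
\[
\dev(H,B):=\limsup_{x\to0}\frac{|H(x)-Bx|}{|x|}.
\]
If $\dev(H,B)\leq\sigma$ and $\dev(H',B')\leq\sigma'$, then
\begin{equation}\label{eq:comp}
\dev(H\circ H',BB')\leq|B|\sigma'+|B'|\sigma+\sigma\sigma' .
\end{equation}
In particular, for $|B|\leq1$ the iterates satisfy
\begin{equation}\label{eq:iter}
\dev(H^k,B^k)\leq e^{k\sigma}-1 .
\end{equation}

\begin{definition}\label{def:tame}
For matrices $B_1,\ldots,B_p$, $p\geq0$, and a path $w=(i_0,\ldots,i_p)\in\{1,\ldots,N\}^{p+1}$ let
\[
B_w:=E_{i_p}B_pE_{i_{p-1}}\cdots E_{i_1}B_1E_{i_0}.
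\]
A \emph{selection} from $B_1,\ldots,B_p$ is a sum $\sum_{w\in W}B_w$ over an arbitrary set $W$ of such paths. A set of matrices is \emph{tame} if every selection from every finite sequence of its elements has spectral radius at most one.
\end{definition}

The sum over all paths is the product $B_p\cdots B_1$. The next lemma expresses that a small-gain estimate cannot profit from cancellations in this sum.

\begin{lemma}\label{lem:tame}
Let $\mathcal B$ be a set of matrices. Suppose that for all $B_1,\ldots,B_p\in\mathcal B$ and $\sigma>0$ there are a box-stable map $H$ and $k_1,\ldots,k_p\in\N$ with $\dev(H^{k_l},B_l)\leq\sigma$ for all $l$. Then the closure of $\mathcal B$ is tame.
\end{lemma}

\begin{proof}
The spectral radius is continuous, so it suffices to treat $\mathcal B$. For sets $W\subset\{1,\ldots,N\}^{l+1}$ define maps $F_W$ recursively in $l$ by
\[
F_W(x):=\sum_{i\in W}E_ix\quad(l=0),\qquad
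F_W(x):=\sum_{i=1}^NE_i\,H^{k_l}\big(F_{W_i}(x)\big)\quad(1\leq l\leq p),
\]
where $W_i:=\{w:(w,i)\in W\}$. By induction, $F_W$ maps every $H$-invariant product set containing $0$ into itself. Let $l=p$ and $T:=\sum_{w\in W}B_w$. By \eqref{eq:comp}, $\dev(F_W,T)$ is as small as we please if $\sigma$ is small.

Suppose that $\rho(T)>1$. Choose $\lambda\in(1,\rho(T))$ that is not the modulus of an eigenvalue. There are a $T$-invariant splitting $x=x_++x_-$, a norm with $|x|'=\max\{|x_+|',|x_-|'\}$ and $\tau>0$ such that
\[
|Tx_+|'\geq(\lambda+\tau)|x_+|',\qquad |Tx_-|'\leq(\lambda-\tau)|x_-|'.
\]
For small $\sigma$ we have $|F_W(x)-Tx|'\leq\tau|x|'$ on some ball around $0$. In that ball, $F_W$ preserves the cone $|x_+|'\geq|x_-|'$ and multiplies the norm of its points by at least $\lambda$. So the ball contains no invariant neighborhood of $0$. This contradicts the box-stability of $H$.
\end{proof}

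For scalar subsystems we recover the condition of \cite{CM69}, in non-strict form.

\begin{lemma}\label{lem:scalar}
If the subsystems are scalar and $\{B\}$ is tame, then $\rho(\abs(B))\leq1$.
\end{lemma}

\begin{proof}
Select from $p$ copies of $B$ the paths with $\tr B_w>0$, and then those with $\tr B_w<0$. This gives $\tr(\abs(B)^p)=\sum_w|\tr B_w|\leq2N$ for all $p$, which implies the claim.
\end{proof}

The following lemma is the central step. It holds for subsystems of any dimension.

\begin{lemma}\label{lem:triangle}
Let $Y\in\lt$. If $\{e^{sY}:s\in\R\}$ is tame, then $\chi_i(e^{sY})=0$ for all $i$ and $s$.
\end{lemma}

\begin{proof}
Fix $i$ and put $P_1(s):=e^{-sY}E_ie^{sY}$, $P_0(s):=I-P_1(s)$ and $\chi(s):=\chi_i(e^{sY})$. Then $\tr(P_0(t)P_1(s))=\chi(t-s)$. For $s,t\in\R$ and $a,b,c\in\{0,1\}$, the matrix
\[
T_{abc}:=P_c(s+t)P_b(s)P_a(0)
\]
is a selection from $e^{sY},e^{tY},e^{-(s+t)Y}$. The product of these three matrices is $I$, so the complementary selection is $I-T_{abc}$. Its spectral radius is at most one, and therefore its trace is at most $n$. This means that $m_{abc}:=\tr T_{abc}\geq0$. Summing over one index at a time we find
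\[
\chi(s+t)=m_{100}+m_{110},\qquad \chi(s)=m_{100}+m_{101},\qquad \chi(t)=m_{010}+m_{110}.
\]
Hence $0\leq\chi(s+t)\leq\chi(s)+\chi(t)$. Since $\chi$ is smooth and nonnegative with $\chi(0)=0$, we have $\chi(s)=O(s^2)$. Thus $\chi(s)\leq k\chi(s/k)\to0$ as $k\to\infty$.
\end{proof}

\begin{theorem}\label{theo:lower}
Let Assumption~\ref{ass:coupling} hold. There are an integer $L\geq1$ and a constant $C>0$ with the following property. If $U\in\T$, $\theta=\Theta(U)$, $\eps\geq0$ and $\dev(G(\cdot,0),U)\leq\eps$, then every admissible $M$ for \eqref{eq:sys} satisfies
\begin{equation}\label{eq:lower}
\nint{LM\theta}\leq C\eps LM .
\end{equation}
In particular, $M_*\geq q(\theta,C\eps)/L$ if $\eps>0$.
\end{theorem}

The constants do not depend on $U$, $G$ or $\eps$, and $G$ may be discontinuous.

\begin{proof}
We claim that there are $\eta_0>0$ and $C_0\geq1$ such that for all $h\in\T$ and all box-stable $H$
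\begin{equation}\label{eq:local}
\nint{\Theta(h)}\leq\eta_0\quad\Longrightarrow\quad\nint{\Theta(h)}\leq C_0\dev(H,h).
\end{equation}
Otherwise there are sequences $h_\nu$ and $H_\nu$ for which $\eta_\nu:=\nint{\Theta(h_\nu)}>0$ and $\sigma_\nu:=\dev(H_\nu,h_\nu)$ satisfy $\eta_\nu\to0$ and $\sigma_\nu/\eta_\nu\to0$. Passing to a subsequence, we may write $\Theta(h_\nu)=\eta_\nu v_\nu$ modulo $\Z^d$, where $v_\nu\to v$ and $|v|_\infty=1$.

Fix a free ultrafilter on $\N$. Let $\mathcal G\subset\T$ be the set of limits along this ultrafilter of the sequences $h_\nu^{k_\nu}$ with $k_\nu\in\N$ and $k_\nu\sigma_\nu\to0$. This is a semigroup. Its closure $\bar{\mathcal G}$ is a closed subsemigroup of a compact group, and hence a compact Lie group. By \eqref{eq:iter} and Lemma~\ref{lem:tame}, $\bar{\mathcal G}$ is tame.

The choice $k_\nu=\lfloor s/\eta_\nu\rfloor$ shows that $\Theta(\mathcal G)$ contains $sv$ for all $s\geq0$, so $\Theta(\bar{\mathcal G})$ is infinite. The identity component of $\bar{\mathcal G}$ has finite index and is therefore not contained in $\Hd$. So the Lie algebra of $\bar{\mathcal G}$ contains a matrix $Y$ that is not block diagonal. Lemma~\ref{lem:triangle} now contradicts Assumption~\ref{ass:coupling}, and \eqref{eq:local} is proved.

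By the pigeonhole principle there is $l_0$ such that for every $\phi\in\R^d/\Z^d$ some $l\in\{1,\ldots,l_0\}$ has $\nint{l\phi}\leq\eta_0$. Put $L:=l_0!$ and $C:=2C_0$. Let $M$ be admissible. If $\eps LM>1$, then \eqref{eq:lower} is trivial. Otherwise choose $l$ for $\phi=M\theta$. The map $x(lM,\cdot,0)$ is box-stable, and its deviation from $U^{lM}$ is at most $e^{\eps lM}-1\leq2\eps lM$. By \eqref{eq:local} we get $\nint{lM\theta}\leq C\eps lM$. Multiplication by the integer $L/l$ gives \eqref{eq:lower}.
\end{proof}

\begin{remark}
If $\eps=0$ and $\theta$ is not rational, then no $M$ is admissible. An instance with two scalar subsystems is $G(x,u)=\frac{2+|x|_2}{2+2|x|_2}\,Ux+u$, where $U$ is an irrational rotation of the plane. This system is ISS, with the Euclidean norm as a dissipative ISS Lyapunov function.
\end{remark}

We close this section by showing that quickly decaying modes often exclude any step number below the decay time. This is why we concentrate on networks in which all modes are lightly damped.

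\begin{proposition}\label{prop:fast}
Let $A$ have bounded powers, and let $\Pi$ be its spectral projection for the eigenvalues of modulus one. If $\{\Pi\}$ is not tame, then there is $c>0$ such that $M_*\geq c/\eps$ whenever $\eps>0$ and $\dev(G(\cdot,0),A)\leq\eps$. For scalar subsystems this applies if $\Pi$ has rank at least two and $\abs(\Pi)$ is irreducible.
\end{proposition}

\begin{proof}
After a change of norm, $|A|\leq1$. Given $\tau>0$, choose $l_1\geq1$ with $|A^k(I-\Pi)|\leq\tau$ for $k\geq l_1$. By the pigeonhole principle there is $l_2$ such that for each $M$ some $l\in\{1,\ldots,l_2\}$ has $|A^{ll_1M}\Pi-\Pi|\leq\tau$. With $H=x(M,\cdot,0)$ we obtain $\dev(H^{ll_1},\Pi)\leq2\tau+e^{l_1l_2\eps M}-1$. If $\eps M$ could be arbitrarily small for admissible $M$, then $\{\Pi\}$ would be tame by Lemma~\ref{lem:tame}.

In the scalar case, tameness gives $\rho(\abs(\Pi))=\rho(\Pi)=1$ by Lemma~\ref{lem:scalar}. If $\abs(\Pi)$ is irreducible, Wielandt's theorem shows that $\Pi$ is similar to $\abs(\Pi)$. So the eigenvalue $1$ is simple, and $\Pi$ has rank one.
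\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharp Step Number Theorems}\label{sec:main}

In Section~\ref{subsec:fixed} the undamped network is fixed and the damping tends to zero. In Section~\ref{subsec:random} the number of subsystems may grow as well.

\subsection{Weakly damped networks}\label{subsec:fixed}

Consider the family
\begin{equation}\label{eq:weak}
x(k+1)=U\big(x(k)+\eps f(x(k),u(k))\big),\qquad\eps>0,
\end{equation}
with step number $M_*(\eps)$.

\begin{assumption}\label{ass:weak}
The powers of $U$ are dense in $\T$, and $f$ is globally Lipschitz with $f(0,0)=0$.
\end{assumption}

Almost every $U\in\T$ has dense powers and, if $d\geq1$, typical shared frequencies. Using the normalized Haar measure on $\T$, define the averaged vector field
\[
\bar f(x):=\int_\T h^{-1}f(hx,0)\,dh .
\]
It is Lipschitz and satisfies $\bar f(hx)=h\bar f(x)$ for $h\in\T$.

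\begin{theorem}\label{theo:upper}
Let Assumptions~\ref{ass:coupling} and~\ref{ass:weak} hold. Suppose that there are $X\in\lt$, a block norm and $a>0$ such that the flow $\psi_t$ of $\dot x=\bar f(x)+Xx$ satisfies
\begin{equation}\label{eq:avgsg}
\|\psi_t(\xi)\|\leq e^{-at}\|\xi\|\qquad\text{for all }t\geq0,\ \xi\in\R^n .
\end{equation}
Put $\beta:=\Theta'(X)$. Then there are $c,C>0$ such that for all small $\eps$
\begin{equation}\label{eq:twosided}
c\,q(\theta,C\eps)\leq M_*(\eps)\leq C\,q(\theta-\eps\beta,c\eps).
\end{equation}
The upper bound is achieved with an estimate of the form \eqref{eq:linearcert}. Consequently $\eps M_*(\eps)\to0$, and
\begin{enumerate}
\item[(i)] $M_*(\eps)$ stays bounded as $\eps\to0$ if $d=0$;
\item[(ii)] $M_*(\eps)=\eps^{-d/(d+1)+o(1)}$ if $\theta$ is typical;
\item[(iii)] $M_*(\eps)\asymp\eps^{-d/(d+1)}$ if $\theta$ is badly approximable.
\end{enumerate}
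\end{theorem}

The matrix $X$ shifts the frequencies of the averaged network. It may be chosen freely, because it can be produced by sampling the undamped motion slightly away from a return. For uniform damping, $f(x,0)=-x$, condition \eqref{eq:avgsg} holds with $X=0$ in every block norm, and it persists under small Lipschitz perturbations of $f$.

\begin{proof}
The lower bound follows from Theorem~\ref{theo:lower}. For the upper bound let $C_1,C_2,\ldots$ denote constants independent of $\eps$, $M$, $\xi$ and of the number $\kappa$ below.

\emph{Step 1: Averaging.} The sequence $z(k):=U^{-k}x(k,\xi,0)$ satisfies
\[
z(k+1)=z(k)+\eps U^{-k}f(U^kz(k),0).
\]
If $t:=\eps M\leq1$, then $|z(k)-\xi|\leq C_1t|\xi|$ for $k\leq M$. The functions $h\mapsto h^{-1}f(h\xi,0)/|\xi|$, $\xi\neq0$, are uniformly bounded and equicontinuous on $\T$. The powers of $U$ are equidistributed in $\T$, so the averages of these functions over $U^0,\ldots,U^{M-1}$ converge to their integrals uniformly in $\xi$. Hence there is a nonincreasing sequence $\omega(M)\to0$ with
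\begin{equation}\label{eq:avg}
|U^{-M}x(M,\xi,0)-\xi-t\bar f(\xi)|\leq t\,(\omega(M)+C_2t)\,|\xi| .
\end{equation}

\emph{Step 2: Internal frequencies.} The flow $\psi_t$ commutes with $\Hd$. Therefore $\max_{g\in\Hd}\|gx\|$ is again a block norm satisfying \eqref{eq:avgsg}, and we may assume that $\|\cdot\|$ is $\Hd$-invariant.

\emph{Step 3: Return times.} Let $\kappa\in(0,1]$ and suppose that
\begin{equation}\label{eq:return}
M\geq1/\kappa,\qquad t=\eps M\leq\kappa,\qquad\nint{M(\theta-\eps\beta)}\leq\kappa t .
\end{equation}
We have $\Theta(U^Me^{-tX})=M(\theta-\eps\beta)$, and $\Theta'$ has a linear right inverse. So $U^M=g\,e^{tX+Y}$ with $g\in\Hd$, $Y\in\lt$ and $|Y|\leq C_3\kappa t$. Moreover, $|\psi_t(\xi)-\xi-t\bar f(\xi)-tX\xi|\leq C_4t^2|\xi|$. Together with \eqref{eq:avg} this gives
\[
\|g^{-1}x(M,\xi,0)-\psi_t(\xi)\|\leq C_5\,t\,(\omega(M)+\kappa)\|\xi\|,
\]
and thus
\[
\|x(M,\xi,0)\|\leq\big(e^{-at}+C_5t(\omega(M)+\kappa)\big)\|\xi\| .
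\]
Fix $\kappa$ so small that \eqref{eq:return} makes this factor less than one. Since $f$ is Lipschitz, $\|x(M,\xi,u)-x(M,\xi,0)\|$ is bounded by a multiple of $\|u\|_\infty$, so \eqref{eq:linearcert} holds.

Finally, $M:=\lceil1/\kappa\rceil\,q(\theta-\eps\beta,\kappa\eps)$ satisfies the first and the third condition in \eqref{eq:return}. By Lemma~\ref{lem:denominators} it satisfies the second one for small $\eps$. This proves \eqref{eq:twosided}. The remaining statements follow from the same lemma, and from $q=1$ if $d=0$.
\end{proof}

We now ask whether \eqref{eq:avgsg} is needed for a step number below the decay time. For this we have to recover a block norm from tameness.

\begin{lemma}\label{lem:norm}
If $\{e^{tZ}:t\geq0\}$ is tame, then $\mu_*(Z)\leq0$.
\end{lemma}

\begin{proof}
We use induction on $n$, allowing factors of dimension zero. The selections from the matrices $e^{tZ}$ form a semigroup $\mathcal S$, which contains $I$, all $E_i$ and all $e^{tZ}$. Fix $\eta>0$.

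Suppose first that $\mathcal S$ has a nontrivial invariant subspace. This subspace is a product of subspaces of the $\R^{n_i}$, and we choose a complement of the same form. Then $Z$ and all selections are block triangular, so the two diagonal blocks of $Z$ generate tame semigroups. By induction they have logarithmic norm at most $\eta/2$ in block norms $\|\cdot\|'$ on the subspace and $\|\cdot\|''$ on the complement. In the block norm $\max\{\tau\|x'\|',\|x''\|''\}$ the off-diagonal block has norm $O(\tau)$. Hence $\mu(Z)\leq\eta$ for small $\tau$.

Now let $\mathcal S$ be irreducible. A standard trace argument shows that it is bounded. Indeed, the kernel of the form $\tr(TT')$ on the algebra spanned by $\mathcal S$ is an ideal of nilpotent matrices, so it is zero by irreducibility. As $\mathcal S$ contains a basis of this algebra and $|\tr(TT')|\leq n$ on $\mathcal S\times\mathcal S$, boundedness follows. Selecting paths by the sign of one matrix entry at a time, we obtain a constant $C$ with $\sum_w|B_w|_2\leq C$ for all finite sequences $B_l=e^{t_lZ}$.

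For a row vector $y$ let
\[
\varphi_t(y):=\sup\sum_w|yB_w|_2,
\]
where the supremum is over all subdivisions $t=t_1+\dots+t_p$ and $B_l=e^{t_lZ}$. This is a norm in $y$, it is lower semicontinuous in $t$, and $|ye^{tZ}|_2\leq\varphi_t(y)\leq C|y|_2$. For a fixed subdivision, the sum for $y$ is the total of the sums for $yE_1,\ldots,yE_N$. Refining the subdivision cannot decrease any of these sums. By passing to common refinements, and by appending a factor $e^{sZ}$, we obtain
\[
\varphi_t(y)=\sum_i\varphi_t(yE_i),\qquad\varphi_t(ye^{sZ})\leq\varphi_{t+s}(y).
\]
Hence $\varphi(y):=\int_0^\infty e^{-\eta t}\varphi_t(y)\,dt$ is a norm with $\varphi(y)=\sum_i\varphi(yE_i)$ and $\varphi(ye^{sZ})\leq e^{\eta s}\varphi(y)$. Its dual norm is a block norm with $\mu(Z)\leq\eta$.
\end{proof}

If $f(\cdot,0)$ is differentiable at the origin with derivative $D$, we put
\[
\bar D:=\int_\T h^{-1}Dh\,dh,\qquad\alpha:=\inf_{X\in\lt}\mu_*(\bar D+X).
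\]

\begin{theorem}\label{theo:converse}
Let Assumption~\ref{ass:weak} hold, and let $f(\cdot,0)$ be differentiable at the origin. If $\alpha>0$, then there is $c>0$ such that $M_*(\eps)\geq c/\eps$ for all small $\eps$.
\end{theorem}

\begin{proof}
The linearization of \eqref{eq:weak} is $A_\eps:=U(I+\eps D)$. We first show that
\begin{equation}\label{eq:longavg}
|A_\eps^k-U^ke^{\eps k\bar D}|\to0\qquad\text{as $\eps\to0$, uniformly for bounded $\eps k$.}
\end{equation}
Let $r:=\lceil\eps^{-1/2}\rceil$. Estimate \eqref{eq:avg} uses only Assumption~\ref{ass:weak}. Applied to the map $x\mapsto Dx$, it gives $A_\eps^r=U^re^{\eps r\bar D}+o(\eps r)$. Both matrices have norm at most $e^{\eps r|D|}$, and $\bar D$ commutes with $U$. By telescoping, their powers with exponent $\lfloor k/r\rfloor$ differ by $o(1)$. The remaining steps, fewer than $r$, contribute $O(\eps r)$. This proves \eqref{eq:longavg}.

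Suppose now that $M_\nu$ is admissible for $\eps_\nu$ and that $\eps_\nu M_\nu\to0$. Fix a free ultrafilter. Let $\mathcal G\subset\T\times\R$ be the set of limits along it of the sequences
\[
\big(U^{k_\nu M_\nu},\ \eps_\nu k_\nu M_\nu\big),\qquad k_\nu\in\Z,
\]
whose second component is bounded. This is a group, and it projects onto $\R$ because $\eps_\nu M_\nu\to0$. Its closure is a Lie group with at most countably many components. So the projection is nonconstant on the identity component, and there is $X\in\lt$ with $(e^{tX},t)\in\bar{\mathcal G}$ for all $t$.

If $(h,t)\in\mathcal G$ and $t>0$, then the corresponding $k_\nu$ are positive on a set belonging to the ultrafilter. The $k_\nu$th iterate of the box-stable map $x(M_\nu,\cdot,0)$ has derivative $A_{\eps_\nu}^{k_\nu M_\nu}$ at $0$, which tends to $he^{t\bar D}$ by \eqref{eq:longavg}. By Lemma~\ref{lem:tame}, the closure of the set of these matrices $he^{t\bar D}$ is tame. It contains $e^{t(\bar D+X)}$ for all $t\geq0$. Lemma~\ref{lem:norm} gives $\alpha\leq0$, a contradiction.
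\end{proof}

For linear networks the two theorems leave only the case $\alpha=0$ undecided.

\begin{corollary}\label{cor:dichotomy}
Let Assumptions~\ref{ass:coupling} and~\ref{ass:weak} hold, let $f$ be linear with $\bar D$ Hurwitz, and let $\theta$ be typical. Then
\[
M_*(\eps)=\eps^{-d/(d+1)+o(1)}\quad\text{if }\alpha<0,\qquad\qquad M_*(\eps)\asymp\eps^{-1}\quad\text{if }\alpha>0 .
\]
\end{corollary}

\begin{proof}
If $\alpha<0$, then \eqref{eq:avgsg} holds and Theorem~\ref{theo:upper} applies. If $\alpha>0$, the lower bound is Theorem~\ref{theo:converse}. For the upper bound fix a block norm and $t>0$ such that $\|he^{t\bar D}\|\leq1/2$ for all $h\in\T$. By \eqref{eq:longavg}, $M=\lceil t/\eps\rceil$ satisfies \eqref{eq:linearcert} for small $\eps$.
\end{proof}

\subsection{Large random networks}\label{subsec:random}

So far the constants depend on the network. To see the effect of its size, consider $N=2d$ scalar subsystems with
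\begin{equation}\label{eq:random}
x(k+1)=e^{-\eps}Ux(k)+u(k),
\end{equation}
where $U$ is drawn from the Haar measure on $SO(N)$.

\begin{theorem}\label{theo:random}
There is an absolute constant $C$ such that for all $d\geq3$, $\eps\in(0,1]$ and $K\geq1$ the step number of \eqref{eq:random} satisfies
\[
\Prob\left(\frac1K\leq\frac{e^{\eps M_*}-1}{\sqrt N\,\eps^{1/(d+1)}}\leq K\right)\geq1-\Big(\frac CK\Big)^d .
\]
\end{theorem}

For fixed $N$ and small $\eps$ we recover the exponent $d/(d+1)$. If instead $N\to\infty$ and $\log(1/\eps)=O(N)$, then $\eps M_*=\frac12\log N+O(1)$ with probability tending to one. The transition between $\eps M_*\gg1$ and $\eps M_*\ll1$ takes place at $\eps=N^{-(d+1)/2}$.

\begin{proof}
Let $R(\phi)$ be the direct sum of the plane rotations by the angles $2\pi\phi_1,\ldots,2\pi\phi_d$. By Weyl's integration formula \cite[Chapter~3]{Mec19} we may write $U=QR(\phi)Q^\top$. Here $Q$ is Haar distributed on $O(N)$, and $\phi\in\R^d/\Z^d$ is independent of $Q$ with density
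\[
\frac1{d!}\Big(\det\big[c_{l-1}(\phi_j)\big]_{j,l=1}^d\Big)^2,\qquad c_0=1,\quad c_l(s)=\sqrt2\cos(2\pi ls)\ \ (l\geq1).
\]
By Hadamard's inequality this density is at most $(2d)^d/d!\leq(2e)^d$. It therefore suffices to prove the theorem for uniformly distributed $\phi$. Put $\delta:=\eps^{1/(d+1)}\leq1$ and $y:=\sqrt N\delta$.

\emph{Upper bound.} Let $K'\geq1$, $T:=\lceil\delta^{-d}\rceil$ and $T_0:=\lfloor\eps^{-1}\log(1+2\pi K'y)\rfloor$. By Lemma~\ref{lem:hit}, outside an event of probability at most $(K')^{-d}$ there is $M$ with $T_0<M<T_0+2T$ and $\nint{M\phi}<K'\delta$. For this $M$,
\[
|U^M|_\infty\leq1+\sqrt N\,|U^M-I|_2\leq1+2\pi K'y<e^{\eps M}.
\]
So \eqref{eq:linearcert} holds in the maximum norm. Since $\eps T\leq2\delta$, we get
\[
e^{\eps M_*}-1\leq e^{4\delta}(1+2\pi K'y)-1\leq C_1K'y
\]
with an absolute constant $C_1$. For $K\geq C_1$ take $K'=K/C_1$. For smaller $K$ the theorem is vacuous once $C\geq C_1$.

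\emph{Lower bound.} If $M$ is admissible, then $\rho(\abs(U^M))\leq e^{\eps M}$ by Lemmas~\ref{lem:tame} and~\ref{lem:scalar}. The spectral radius of a nonnegative matrix is at least its smallest column sum. So if $e^{\eps M_*}-1<y/K$, then for some $M\leq y/(K\eps)$ some column of $U^M$ has $1$-norm at most $1+y/K$. For each $M\geq1$ the vector $M\phi$ is uniformly distributed. By Lemma~\ref{lem:smallball} and a union bound, the probability of this event is at most
\[
\frac{y}{K\eps}\cdot N\cdot\Big(\frac{C_2\delta}{K}\Big)^d=N^{3/2}C_2^d\,K^{-d-1}.
\]
Since $N^{3/2}\leq3^d$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:compare}
(i) The lower bound in Theorem~\ref{theo:random} holds, with the same proof, for every nonlinear network whose linearization at the origin is $e^{-\eps}U$.

(ii) The direct search \cite[Procedure~4.7]{GW} with the Euclidean norm stops at $M=1$ for \eqref{eq:random}. For fixed $\eps$, the small-gain route needs about $(\log N)/(2\eps)$ steps with high probability, whatever functions and gains are used.

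(iii) The advantage expected in \cite[Remark~6.2]{GW} does occur when there are internal frequencies. If the direct search succeeds in the maximum norm, then $M$ is admissible for the partition into scalar subsystems. For uniform damping and almost every $U\in\T$ it therefore needs at least $\eps^{-d'/(d'+1)+o(1)}$ steps, where $d'=\dim\T$. For the given partition, the exponent involves only $d=d'-\dim\Hd$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{sec:example}

We consider a ring of three scalar subsystems. Let $\mathbf 1=(1,1,1)^\top$, $P=I-\frac13\mathbf 1\mathbf 1^\top$, and
\[
J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad U=\exp\Big(\frac{2\pi\theta}{\sqrt3}J\Big),\qquad\theta=\frac{\sqrt5-1}{2}.
\]
Then $\T$ is the group of rotations about $\mathbf 1$, we have $\Hd=\{I\}$ and $d=1$, and $\theta$ is badly approximable. For $\lambda\in(0,1]$ take \eqref{eq:weak} with
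\[
f(x,u)=Dx+u,\qquad D=-\lambda P-(I-P).
\]
The mean of the three states is damped at rate $\eps$, and the oscillation around it at rate $\lambda\eps$. For $\eps\leq1$ and $u=0$, the Euclidean norm shrinks at least by the factor $1-\lambda\eps$ in each step.

Here $\bar D=D$. Put $b=(1-\lambda)/3$. Each row of $D+vJ$ has the diagonal entry $-\lambda-b$ and the off-diagonal entries $-b\pm v$. Hence
\[
\mu_*(D+vJ)=-\lambda-b+|b+v|+|b-v|,\qquad\alpha=-\lambda+b=\frac{1-4\lambda}{3}.
\]
Theorem~\ref{theo:upper} and Corollary~\ref{cor:dichotomy} give
\[
M_*(\eps)\asymp\eps^{-1/2}\quad\text{if }\lambda>\tfrac14,\qquad\qquad M_*(\eps)\asymp\eps^{-1}\quad\text{if }\lambda<\tfrac14 .
\]
The order of the step number thus jumps at $\lambda=1/4$, although the decay rate depends smoothly on $\lambda$.

Now let $\lambda>1/4$, and add to $f$ any map $f_1(x)$ with $f_1(0)=0$ and Euclidean Lipschitz constant $\ell<(4\lambda-1)/(3\sqrt3)$. Then $|\bar f_1(x)|_\infty\leq\sqrt3\,\ell|x|_\infty$, so \eqref{eq:avgsg} holds in the maximum norm with $X=0$. For small $\eps$ the resulting nonlinear network is exponentially ISS, and its step number is again of order $\eps^{-1/2}$.

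%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For lightly damped networks satisfying the coupling assumption, a relaxed small-gain estimate can hold before the decay time only if a fixed multiple of the horizon is a near return time of the shared frequencies. Suitable return times do give such an estimate when the averaged network satisfies a continuous-time small-gain condition after a shift of its frequencies. For linear networks with stable average and typical frequencies this determines the exponent of the step number, except when $\alpha=0$. That borderline case remains open, as does a version of Theorem~\ref{theo:random} for subsystems of higher dimension.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Auxiliary estimates}

\subsection{Smallest denominators}\label{app:denominators}

We use the following transference theorem \cite[Chapter~V, Theorem~VI]{Cas57}. Suppose that $\nint{q\theta}\geq\eta$ for $1\leq q<Q$, and put $h:=\lfloor Q^{-1}\eta^{-d}\rfloor$. Then every point of $\R^d/\Z^d$ lies within distance $\frac12(h+1)\eta$ of some $q\theta$ with $q\in\Z$ and $|q|\leq\frac12(h+1)Q$.

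\smallskip\noindent\textbf{Proof of Lemma~\ref{lem:denominators}.}
The case $d=0$ is trivial. Let $\Delta(T)$ be the largest distance from a point of $\R^d/\Z^d$ to the set $\{0,\theta,\ldots,T\theta\}$. Fix an integer $b\geq1$ with $|\beta|_\infty\leq\kappa b/2$. For each integer $T\geq1$ there is an integer $q\in[bT,(b+1)T]$ with $\nint{q\theta-\eps bT\beta}\leq\Delta(T)$, and then
\[
\nint{q(\theta-\eps\beta)}\leq\Delta(T)+\eps T|\beta|_\infty\leq\Delta(T)+\tfrac12\kappa\eps q .
\]
So $q_\eps\leq(b+1)T$ whenever $\Delta(T)\leq\kappa\eps T/2$. By density $\Delta(T)\to0$. Thus for each $\tau>0$ we may take $T=\lceil\tau/\eps\rceil$ if $\eps$ is small, which shows $\eps q_\eps\to0$.

If $\nint{q\theta}\geq cq^{-1/d-\delta}$ for all $q\geq1$, the transference theorem applies with $\eta=cQ^{-1/d-\delta}$ and $h\leq c^{-d}Q^{d\delta}$. It gives $\Delta(T)=O(T^{-1/d})$ for badly approximable $\theta$, and $\Delta(T)\leq T^{-1/d+o(1)}$ for typical $\theta$. The upper bounds for $q_\eps$ follow. The lower bounds follow from $cq_\eps^{-1/d-\delta}\leq\nint{q_\eps\theta}\leq(\kappa+|\beta|_\infty)\eps q_\eps$.
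\hfill$\square$

\subsection{Two probability bounds}

In both lemmas $\phi$ is uniformly distributed on $\R^d/\Z^d$.

\begin{lemma}\label{lem:hit}
Let $T\geq1$ and $M_0$ be integers, and let $\eta>0$. The probability that no integer $M$ with $|M-M_0|<T$ satisfies $\nint{M\phi}<\eta$ is at most $1/(T\eta^d)$.
\end{lemma}

\begin{proof}
We may assume $\eta\leq1/2$. The function $F(\phi):=\prod_j\max\{0,1-\nint{\phi_j}/\eta\}$ has nonnegative Fourier coefficients $\hat F(p)$ with sum $1$, and $\hat F(0)=\eta^d$. Let $\Phi_T$ be the Fej\'er kernel, which is nonnegative, has mean $1$ and satisfies $\Phi_T(0)=T$. Then
\[
S(\phi):=\sum_{|j|<T}\Big(1-\frac{|j|}T\Big)F((M_0+j)\phi)=\sum_{p\in\Z^d}\hat F(p)\,e^{2\pi\mathrm iM_0\,p\cdot\phi}\,\Phi_T(p\cdot\phi).
\]
For $p\neq0$ the variable $p\cdot\phi$ is uniform on $\R/\Z$, so $\Ex|S-T\eta^d|\leq1$. On the event in question $S=0$, and Markov's inequality gives the bound.
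\end{proof}

\begin{lemma}\label{lem:smallball}
Let $N=2d\geq6$, let $Q$ be Haar distributed on $O(N)$ and independent of $\phi$, and let $z$ be a fixed column of $QR(\phi)Q^\top$. There is an absolute constant $C$ such that
\[
\Prob(|z|_1\leq1+s)\leq(Cs/\sqrt N)^d\qquad\text{for all }s>0 .
\]
\end{lemma}

\begin{proof}
The law of the matrix is invariant under orthogonal conjugation. So we may take the first column and write $z=(a,bv)$, where $a^2+b^2=1$, $b\geq0$, and $v$ is uniform on the unit sphere of $\R^{N-1}$ and independent of $(a,b)$. With $\zeta:=|v|_1-1$ we have $|z|_1\geq1+b\zeta$.

We first estimate $b$. We have $a=\sum_jw_j\cos(2\pi\phi_j)$, where $w_j$ is the squared length of the component of the first row of $Q$ in the $j$th coordinate plane. The vector $w$ is uniform on the standard simplex and independent of $\phi$, and $\Ex\prod_jw_j^{-1/2}=\pi^{d/2}\Gamma(d)/\Gamma(d/2)$. If $b\leq t$, then $1-|a|\leq t^2$. The law of $a$ is symmetric, and $1-a\geq8\sum_jw_j\nint{\phi_j}^2$. The formula for the volume of an ellipsoid gives
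\begin{equation}\label{eq:b}
\Prob(b\leq t)\leq\frac{2\pi^{d/2}}{\Gamma(d/2+1)}\Big(\frac t{\sqrt8}\Big)^d\,\frac{\pi^{d/2}\Gamma(d)}{\Gamma(d/2)}
=\frac{\Gamma(d+1)}{\Gamma(d/2+1)^2}\Big(\frac{\pi t}{\sqrt8}\Big)^d\leq(3t)^d ,
\end{equation}
since the last quotient of Gamma functions is at most $2^d$.

Next we estimate $\zeta$. Put $k:=N-2$. Let $v_j$ be a coordinate of $v$ of largest modulus, and let $v'\in\R^k$ consist of the others. From
\[
1\leq v_j^2+|v_j|\,|v'|_1\leq\big(|v_j|+\tfrac12|v'|_1\big)^2
\]
we get $|v'|_1\leq2\zeta$. For given $j$, the relevant part of the sphere consists of two graphs over $v'$ with area element $dv'/|v_j|\leq\sqrt N\,dv'$. The area of the sphere is at least twice the volume of the unit ball of $\R^k$, hence at least $2(2/\sqrt k)^k$. The set $\{|v'|_1\leq2t\}$ has volume $(4t)^k/k!\leq(4et/k)^k$. Therefore
\[
\Prob(\zeta\leq t)\leq N^{3/2}\big(2et/\sqrt k\big)^k\leq\big(C't/\sqrt N\big)^k
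\]
with an absolute constant $C'$. Since $k/(k-d)\leq4$, integration yields $\Ex\,\zeta^{-d}\leq4(C'/\sqrt N)^d$. By independence and \eqref{eq:b},
\[
\Prob(b\zeta\leq s)\leq(3s)^d\,\Ex\,\zeta^{-d}\leq4\big(3C's/\sqrt N\big)^d,
\]
which proves the lemma.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
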